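\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\K}{\mathcal K}
\newcommand{\zero}{\mathbf 0}
\DeclareMathOperator{\artanh}{artanh}

\title{The optimal local Pinsker inequality\\ for Poisson targets of given total intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the total variation distance to a Poisson variable, vector or process of total intensity $\lambda\le\infty$ is at most $\kappa(\lambda)=\max_{0<s\le\lambda}(1-e^{-s})/\sqrt s<0.6382$ times the square root of the scaled Fisher information. For every $\lambda$ this is the best constant depending on the total intensity alone, and for $\lambda\le1.2564\ldots$ it is attained in dimension one. We also find the best constant $c$ in the bound $c/\sqrt\lambda$ on the solution of the Stein--Chen equation, which improves the corresponding inequality for the discrete Fisher information.
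\end{abstract}

\section{Foreword and notations}

This note determines how well the scaled Fisher information controls the total variation distance to a Poisson target. For a density (probability mass function) $q$ on $\N=\{0,1,\ldots\}$, consider the \emph{scaled} and the \emph{discrete Fisher information} (see \cite{KHJ,BJKM})
$$\K_1=\lambda\,\E_q\Big[\Big(\frac{(X+1)q(X+1)}{\lambda q(X)}-1\Big)^2\Big],\qquad
\K_2=\E_q\Big[\Big(\frac{\lambda q(X-1)}{q(X)}-X\Big)^2\Big].$$
Ley and Swan \cite[Proposition 4.1]{LS12} (see also \cite{LS13}) proved the ``local Pinsker inequalities''
\begin{equation}\label{eq:LS}
\|q-Po(\lambda)\|_{TV}\le\sqrt\lambda H(\lambda)\sqrt{\K_1}+e_q^N,\qquad
\|q-Po(\lambda)\|_{TV}\le H(\lambda)\sqrt{\K_2}.
\end{equation}
Here $H(\lambda)=1\wedge\sqrt{2/(e\lambda)}$, the error term $e_q^N$ accounts for a support $\{0,\ldots,N\}$, and the second bound requires full support.

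We replace $\sqrt\lambda H(\lambda)$ in both inequalities by
$$\kappa(\lambda):=\max_{0<s\le\lambda}\frac{1-e^{-s}}{\sqrt s},$$
with no error term. The function being maximized increases up to the positive root $\lambda_*=1.256431\ldots$ of $e^s=1+2s$ and decreases afterwards, so that $\kappa(\lambda)\le\kappa_*:=\kappa(\lambda_*)=0.63817\ldots$ We prove the first inequality for all Poisson processes, and in that class $\kappa(\lambda)$ is optimal for each total intensity $\lambda$ (Theorem~\ref{th:main}). The second inequality, for which we make no claim of optimality, follows from a sharp Stein factor (Theorem~\ref{th:stein}). The best earlier uniform constant known to us is $1/\sqrt2$ in both cases \cite{KHJ,Wu,Ei}; comparisons follow the proofs.

Throughout, $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. We let $(\X,\nu)$ be a $\sigma$-finite measure space of total mass $\lambda\in(0,\infty]$, and $\eta$ a Poisson process with intensity $\nu$ and law $P$. The empty configuration is written $\zero$. For a measurable function $f$ of the configuration we put $f^\xi(\omega)=f(\omega+\delta_\xi)$ and, if $f\ge0$,
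$$\K(f):=\int_\X\E_P\Big[\frac{(f^\xi-f)^2}{f}\Big]\nu(d\xi),$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The scaled Fisher information of a probability measure $Q\ll P$ is $\K_1(P,Q):=\K(dQ/dP)$. When $\X$ is a single point, $P=Po(\lambda)$ and we recover $\K_1$ for every $q$ with support $\N$ or $\{0,\ldots,N\}$. When $\X$ is finite, $P$ is the law of a vector of independent Poisson variables. Nothing is assumed about the mean of $Q$.

\section{A variational inequality}

Our main tool is an inequality of Donsker--Varadhan type in which the logarithm is replaced by
$$L(z):=\frac{4z}{1+z}\quad(-1<z\le1),\qquad L(z):=2+\log z\quad(z\ge1).$$
This function is increasing, concave and twice continuously differentiable. Comparing derivatives gives
\begin{equation}\label{eq:low}
L(z)\ge\max\Big\{\frac{4z}{1+z},\,2+\log z\Big\}\qquad(z>0),
\end{equation}
and the tangents at $1/y-1$ and at $1/\theta$ give, for all $z>-1$,
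\begin{align}
L(z)&\le4y^2z+4(1-y)^2&&(y\ge1/2),\label{eq:tan1}\\
L(z)&\le\theta z+1-\log\theta&&(0<\theta\le1).\label{eq:tan2}
\end{align}

\begin{lemma}\label{lem:L}
For $z>-1$, $w\ge0$ and $r\ge0$,
$$r\big(L(w)-L(z)\big)-L'(z)(w-z)\le(r-1)^2.$$
\end{lemma}

\begin{proof}
Put $\Delta=L(w)-L(z)$ and $m=1+L'(z)(w-z)$. Then $m=w/z$ if $z\ge1$ and $m=((1-z)^2+4w)/(1+z)^2$ if $z\le1$, so $m\ge0$. The claim reads $r(\Delta+2)\le r^2+m$, and it suffices to prove $\Delta+2\le2\sqrt m$.

If $z,w\ge1$, this is $\log m+2\le2\sqrt m$. If $z,w\le1$, a direct computation gives $m=1+\Delta+(1+w)\Delta^2/4\ge(1+\Delta/2)^2$. These two cases, at $z=1$, show that $L(w)\le2\sqrt w$ for all $w\ge0$. In the remaining cases it is therefore enough to check that $L(z)-2+2\sqrt m\ge2\sqrt w$. If $w\le1\le z$, the left side is
$$\log z+2\sqrt{w/z}\ge2(1-z^{-1/2})+2\sqrt{w/z}\ge2\sqrt w.$$
If $z\le1\le w$, it is at least $2+4(\sqrt w-1)/(1+z)\ge2\sqrt w$.
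\end{proof}

\begin{theorem}[Variational inequality]\label{th:var}
Let $Q\ll P$. Let $h$ be bounded and measurable, with $h(\zero)>-1$ and $h(\omega)\ge0$ for $\omega\ne\zero$. Then
\begin{equation}\label{eq:var}
\E_Q[L(h)]\le L(\E_P[h])+\K_1(P,Q).
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for bounded $f\ge0$,
\begin{equation}\label{eq:hom}
\E_P[fL(h)]\le\E_P[f]\,L(\E_P[h])+\K(f).
\end{equation}
Suppose $\lambda<\infty$. The operator $Gu=\int(u^\xi-u)\,\nu(d\xi)$ is bounded for the supremum norm, and $S_t=e^{tG}$ acts by $S_tu(\omega)=\E[u(\omega+\eta_t)]$, where $\eta_t$ is a Poisson process with intensity $t\nu$. For $0\le t\le1$ set
$$f_t=S_{1-t}f,\qquad h_t=S_{1-t}h,\qquad\varphi(t)=S_t[f_tL(h_t)](\zero).$$
Then \eqref{eq:hom} says that $\varphi(1)-\varphi(0)\le\K(f)$. The $h_t$ take their values in a fixed compact subset of $(-1,\infty)$, so we may differentiate:
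\begin{align*}
\varphi'(t)&=S_t\big[G(f_tL(h_t))-L(h_t)Gf_t-f_tL'(h_t)Gh_t\big](\zero)\\
&=\int S_t\big[f_t^\xi\big(L(h_t^\xi)-L(h_t)\big)-f_tL'(h_t)(h_t^\xi-h_t)\big](\zero)\,\nu(d\xi).
\end{align*}
We have $h_t^\xi\ge0$, because $h_t^\xi$ averages $h$ over nonempty configurations. By Lemma~\ref{lem:L} with $r=f_t^\xi/f_t$, the last bracket is at most $(f_t^\xi-f_t)^2/f_t$; where $f_t=0$ this holds by our conventions. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\frac{(f_t^\xi-f_t)^2}{f_t}\le S_{1-t}\Big[\frac{(f^\xi-f)^2}{f}\Big].
\end{equation}
Hence $\varphi'(t)\le\K(f)$, as required.

If $\lambda=\infty$, then $P(\{\zero\})=0$ and we may assume $h\ge0$. Take sets $\X_n\uparrow\X$ of finite mass, and apply \eqref{eq:hom} on $\X_n$ to the functions obtained from $f$ and $h$ by integrating out the points outside $\X_n$. As in \eqref{eq:CS}, this does not increase $\K$. These functions form bounded martingales converging to $f$ and $h$, and \eqref{eq:hom} follows.

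Finally, for $f=dQ/dP$, apply \eqref{eq:hom} to $f\wedge M$ and let $M\to\infty$. Here $\K(f\wedge M)\le\K(f)$, because $(v\wedge M-u\wedge M)^2/(u\wedge M)\le(v-u)^2/u$ for $u,v\ge0$. The only case needing comment is $v<M<u$, where we use that $t\mapsto(t-v)^2/t$ increases for $t>v$.
\end{proof}

\begin{remark}
The interpolation along $S_t$ is the standard route to entropy inequalities on the Poisson space \cite{Wu,Ch}. It is the analytic form of the Poisson--F\"ollmer process of \cite{KL}, and \eqref{eq:CS} is the contraction of the Fisher information under thinning (see \cite{Ka}). Reducing an integral inequality to a pointwise one for an auxiliary function is the Bellman function method. What is new here is the function $L$. Taking $h=(dQ/dP)\wedge M$, using \eqref{eq:low} and letting $M\to\infty$, one recovers from \eqref{eq:var} the inequality of Bobkov and Ledoux \cite{BL}, by which $\K_1$ dominates the relative entropy.
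\end{remark}

\section{First inequality}

In this section $Q\ll P$ is fixed, and we write
$$f=dQ/dP,\quad A=\{f>1\},\quad a=P(A),\quad b=Q(A),$$
$$T=b-a=\|P-Q\|_{TV},\qquad K=\K_1(P,Q).$$
In the proofs we assume, as we may, that $K<\infty$ and $T>0$, so that $0<a<b\le1$. With $h=c\,\I_A$, Theorem~\ref{th:var} gives
\begin{equation}\label{eq:two}
K\ge bL(c)-L(ca)\qquad(c>0).
\end{equation}
We begin with two bounds which do not involve $\lambda$. Let $s_0=1.146\ldots$ be the positive root of $e^s=2+s$.

\begin{proposition}\label{pr:nonlin}
For every $\nu$ and every $Q\ll P$,
\begin{equation}\label{eq:small}
4T^2\le(1+T)K
\end{equation}
and
\begin{equation}\label{eq:large}
T\le1-e^{-s}(1+s-K)\qquad\text{for all }s\ge s_0.
\end{equation}
In particular $T\le\frac12\sqrt K+\frac14K$, and $T\le1-e^{-K}$ whenever $K\ge s_0$.
\end{proposition}

\begin{proof}
Take $c=T(2+T)$ and $y=1/(1+T)$. By \eqref{eq:low}, $L(c)\ge4cy^2$. Then \eqref{eq:two} and \eqref{eq:tan1} give $K\ge4cy^2T-4(1-y)^2=4T^2/(1+T)$.

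Next take $c=\exp(e^s-2)$, so that $L(c)=e^s$, and $\theta=e^s/c$, which is at most $1$ since $s\ge s_0$. Then \eqref{eq:two} and \eqref{eq:tan2} give $K\ge e^sT-(e^s-1-s)$, which is \eqref{eq:large}. The last assertions follow by solving \eqref{eq:small} for $T$ and by choosing $s=K$.
\end{proof}

\begin{theorem}[Optimal local Pinsker inequality]\label{th:main}
Let $P$ be the law of a Poisson process with $\sigma$-finite intensity $\nu$ of total mass $\lambda\in(0,\infty]$. For every $Q\ll P$,
\begin{equation}\label{eq:main}
\|P-Q\|_{TV}\le\kappa(\lambda)\sqrt{\K_1(P,Q)}.
\end{equation}
If $B\subset\X$ satisfies $\nu(B)=\lambda\wedge\lambda_*$, then equality holds for $Q=P(\,\cdot\mid\eta(B)=0)$. Thus, for each $\lambda$, no smaller constant is valid for all intensities of mass $\lambda$; and for $\lambda\le\lambda_*$ none is valid for $P=Po(\lambda)$.
\end{theorem}

\begin{proof}
If $\nu(B)=s<\infty$ and $f=e^s\I_{\{\omega(B)=0\}}$, then $f^\xi-f=-f\,\I_B(\xi)$. Hence $K=s$ and $T=1-e^{-s}$, which settles the case of equality. We prove \eqref{eq:main} in four steps.

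\medskip\noindent\emph{Step 1: $T\le\kappa_*\sqrt K$ for every $\lambda$.}
If $K\ge s_0$, then $T\le1-e^{-K}\le\kappa_*\sqrt K$. If $1/s_0\le K\le s_0$, then \eqref{eq:large} at $s=s_0$ gives $T\le(1+K)/(2+s_0)$, whence
$$\frac T{\sqrt K}\le\frac{s_0^{-1/2}+s_0^{1/2}}{2+s_0}=\frac{1-e^{-s_0}}{\sqrt{s_0}}\le\kappa_*.$$
If $K\le1/s_0<0.9$, then \eqref{eq:small} forces $T\le0.6$, and so $T^2\le0.4K\le\kappa_*^2K$.

\medskip
This proves the theorem for $\lambda\ge\lambda_*$. From now on $\lambda<\lambda_*$. Put $p_n=e^{-\lambda}\lambda^n/n!$, $p_*=e^{-\lambda_*}=0.284668\ldots$ and
$$C(t):=\frac{(1-t)^2}{\log(1/t)}=\int_0^1(t^v-t^{1+v})\,dv\qquad(0<t<1).$$
The function $C$ decreases on $[p_*,1)$, and the integral shows that it is concave. We have $p_0>p_*$, and must prove that $T^2\le C(p_0)K$.

\medskip\noindent\emph{Step 2: the case $\zero\in A$.}
Here $a\ge p_0>p_*>1/4$, so it suffices to show that $T^2\le C(a)K$. Put
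$$w=\sqrt{1-b},\qquad W=\frac{1-a}{1+a},\qquad s=\log(1/a)=2\artanh W,$$
and note that $s\sqrt a\le1-a$.

Suppose first that $w\ge W$, that is, $\sqrt b\le2\sqrt a/(1+a)$. Then $c=(\sqrt b-\sqrt a)/(\sqrt a(1-\sqrt{ab}))$ lies in $(0,1]$, and \eqref{eq:two} becomes $K\ge4(\sqrt b-\sqrt a)^2/(1-a)$. The function $3t^{1/4}+t^{5/4}$ is concave on $(0,1]$, so it lies below its tangent $2+2t$ at $t=1$. Hence $\sqrt a+\sqrt b\le\sqrt a(3+a)/(1+a)\le2a^{1/4}$, and
$$T^2\le\tfrac14(1-a)(\sqrt a+\sqrt b)^2K\le(1-a)\sqrt a\,K\le C(a)K.$$

Suppose next that $w<W$, and define $c>1$ by $ca=(1-w)/(1+w)$. The power series of $\artanh$ gives $(1-w^2)\artanh w\le w-\frac23w^3$, so \eqref{eq:two} yields
$$K\ge(1-w^2)(2+s-2\artanh w)-2(1-w)\ge(1-w^2)s-2w^2+\tfrac43w^3.$$
Since $T=1-a-w^2$, it follows that
$$K-\frac{T^2}{C(a)}\ge w^2\Big[\frac sW-2+\frac43w-\frac{sw^2}{(1-a)^2}\Big].$$
Now $s/W-2\ge\frac23W^2\ge\frac23Ww$, while
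$$\frac{sw}{(1-a)^2}\le\frac s{1-a^2}\le\frac1{\sqrt a(1+a)}\le\frac2{1+a}=1+W.$$
The bracket is therefore at least $w(1-W)/3\ge0$.

\medskip\noindent\emph{Step 3: the case $\zero\notin A$ and $p_0\le1/2$.}
Write $C=C(p_0)$, so that $C\ge C(1/2)>0.36$. If $T\le C$, then \eqref{eq:small} gives $T^2\le(1+C)K/4\le CK$. If $T>C$, we use a test function which is negative at $\zero$. Put
$$y=\sqrt{\frac T{2C}}>\frac1{\sqrt2},\qquad\varepsilon=\frac{2y^2-1}{2y^2+1}\in(0,1),\qquad h=\I_A-\varepsilon\I_{\{\zero\}}.$$
Since $L(-\varepsilon)=2-4y^2<0$ and $Q(\{\zero\})\le1-b$, inequalities \eqref{eq:var} and \eqref{eq:tan1} give
$$K\ge2b+(2-4y^2)(1-b)-4y^2(a-p_0\varepsilon)-4(1-y)^2=4y^4(2C-R),$$
where $R=(2y-1)^2/(2y^4)-p_0\varepsilon/y^2$. As $T^2/C=4Cy^4$, it remains to show that $R\le C$.

Let $u=1/y$ and $d=u-1$. We have $0.72\le u^2<2$, so $d^2\le0.18$ and
$$\frac{(2y-1)^2}{2y^4}=\frac{(1-d^2)^2}2\le\frac12-0.91d^2.$$
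Also, because $(1+u)^2\le\frac32(2+u^2)$,
$$\frac\varepsilon{y^2}=u^2\,\frac{2-u^2}{2+u^2}=\frac13-\frac{2d}9-\frac{d^2}9\Big(1+\frac{8(1+u)^2}{2+u^2}\Big)\ge\frac13-\frac{2d}9-\frac{13d^2}9.$$
Maximizing the resulting quadratic in $d$, we obtain
$$R\le\frac12-\frac{p_0}3+\frac{2p_0}9d-\Big(0.91-\frac{13p_0}9\Big)d^2\le\rho(p_0),\qquad
\rho(t):=\frac12-\frac t3+\frac{t^2}{73-117t}.$$
On $[p_*,1/2]$ the function $\rho$ is convex and the function $C$ is concave. At the endpoints,
$$\rho(p_*)=0.40715\ldots<0.40726\ldots=C(p_*),\qquad\rho(\tfrac12)=0.3505\ldots<0.3606\ldots=C(\tfrac12).$$
Hence $R\le\rho(p_0)\le C(p_0)$.

\medskip\noindent\emph{Step 4: the case $\zero\notin A$ and $p_0>1/2$.}
Put $x=1-p_0$, so that $a\le x<1/2$. We must show that $\lambda T^2\le x^2K$. Realize $\eta$ as $\sum_{i\le N}\delta_{Z_i}$, with $N\sim Po(\lambda)$ and $Z_i\sim\nu/\lambda$ all independent. Since $\lambda<\log2$,
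\begin{equation}\label{eq:tail}
\frac{\Prob(N>n)}{p_n}\le\frac{\lambda/2}{1-\lambda/3}\le\frac\lambda{2\log2}\le x\qquad(n\ge1).
\end{equation}
Let $Y_n=f(\delta_{Z_1}+\cdots+\delta_{Z_n})$ and $V_n=\E[(\I_A(\eta)-a)\I_{\{N>n\}}\mid Z_1,\ldots,Z_{n+1}]$. Then $\sum_np_n\E[Y_n]=1$ and $f(\eta)=Y_0+\sum_{n<N}(Y_{n+1}-Y_n)$, so that
$$T=\E[f(\eta)(\I_A(\eta)-a)]=\sum_{n\ge0}\E[(Y_{n+1}-Y_n)V_n],\qquad
K=\lambda\sum_{n\ge0}p_n\E\Big[\frac{(Y_{n+1}-Y_n)^2}{Y_n}\Big].$$
Fubini's theorem applies because $\Prob(N>n)\le\min(p_n,2p_{n+1})$. By the Cauchy--Schwarz inequality, $\lambda T^2\le K\sum_n\E[Y_nV_n^2]/p_n$.

For $n\ge1$, \eqref{eq:tail} and $a<1/2$ give $|V_n|\le(1-a)xp_n$. For $n=0$ we have $V_0=x(U-a)$, where $U=\Prob(\eta\in A\mid Z_1,N>0)$ lies in $[0,1]$ and has mean $a/x$. Using $U^2\le U$, we get $\E[V_0^2]\le x\alpha$ with $\alpha=a-(2-x)a^2$. Set $q_0=p_0f(\zero)$, which lies in $[0,p_0]$ since $\zero\notin A$. Then
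$$\lambda T^2\le K\big[q_0x\alpha/p_0^2+(1-q_0)(1-a)^2x^2\big].$$
The bracket is affine in $q_0$ and at most $x^2$ at $q_0=0$. It is at most $x^2$ at $q_0=p_0$ provided that
\begin{equation}\label{eq:quad}
\alpha+\beta(1-a)^2\le xp_0^2+\beta,\qquad\text{where }\beta=p_0x^2.
\end{equation}
If $x\le1/4$, then $\alpha$ increases with $a\in[0,x]$, so $\alpha\le xp_0^2$ and \eqref{eq:quad} holds. If $1/4\le x\le1/2$, then $x/6\le\beta\le1/8$, and therefore $2-x-\beta-2(1-2\beta)^2=7\beta-8\beta^2-x\ge0$. The left side of \eqref{eq:quad} is then
$$\beta+(1-2\beta)a-(2-x-\beta)a^2\le\beta+\frac{(1-2\beta)^2}{4(2-x-\beta)}\le\beta+\frac18.$$
As $x(1-x)^2\ge1/8$ on $[1/4,1/2]$, the proof is complete.
\end{proof}

The first lines of this proof also show that the bound $T\le1-e^{-K}$ is attained for every finite value $K\ge s_0$, for instance by $P=Po(K)$ and $Q=\delta_0$.

Theorem~\ref{th:main} improves on \eqref{eq:LS} for all $\lambda$, since $\kappa(\lambda)<\sqrt\lambda\wedge\sqrt{2/e}$. Kontoyiannis, Harremo\"es and Johnson \cite{KHJ} bound $\sum_x|p(x)-q(x)|$ by $\sqrt{2\K_1}$ for $p=Po(\lambda)$ and $q$ of mean $\lambda$. In our normalization their constant is $1/\sqrt2=0.707\ldots$, which is already below $\sqrt{2/e}=0.857\ldots$ Wu's logarithmic Sobolev inequality \cite{Wu}, combined with Pinsker's inequality, gives the same constant for Poisson processes. We lower it to the optimal value $\kappa_*$, and by \eqref{eq:small} to $\frac12+o(1)$ as $\K_1\to0$. A related sharp inequality, for the Donsker--Varadhan information and in terms of a spectral gap, is in \cite{GLWY}.

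\section{A second inequality}

We now return to $\N$. Write $p_k(t)=e^{-t}t^k/k!$ and $F_k(t)=\sum_{j\le k}p_j(t)$. For $A\subset\N$ let $g_A$ be the solution, with $g_A(0)=0$, of the Stein--Chen equation
$$\lambda g_A(k+1)-kg_A(k)=\I_A(k)-Po(\lambda)(A)\qquad(k\in\N).$$
We shall use Ramanujan's estimate, proved by Szeg\H o \cite{Sz} and Watson \cite{Wa}: for every integer $m\ge1$,
\begin{equation}\label{eq:ram}
F_{m-1}(m)=\tfrac12-\theta_mp_m(m)\quad\text{with}\quad\tfrac13\le\theta_m\le\tfrac12.
\end{equation}

\begin{theorem}[Sharp Stein factor]\label{th:stein}
For $0<\lambda<\infty$ we have $\sup_A\|g_A\|_\infty\le\kappa(\lambda)/\sqrt\lambda$, with equality if $\lambda\le\lambda_*$. In particular $\sup_\lambda\sup_A\sqrt\lambda\|g_A\|_\infty=\kappa_*$. Moreover, for every density $q$ with support $\N$,
\begin{equation}\label{eq:second}
\|q-Po(\lambda)\|_{TV}\le\frac{\kappa(\lambda)}{\sqrt\lambda}\sqrt{\K_2}.
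\end{equation}
\end{theorem}

\begin{proof}
Omitting the argument $\lambda$, the solution is given by
$$\lambda p_kg_A(k+1)=(1-F_k)\sum_{j\in A,\,j\le k}p_j-F_k\sum_{j\in A,\,j>k}p_j.$$
Thus $\sup_A|g_A(k+1)|=F_k(1-F_k)/(\lambda p_k)$, as is well known \cite{BHJ}. We have to prove that
\begin{equation}\label{eq:env}
F_k(1-F_k)/p_k\le\kappa(\lambda)\sqrt\lambda.
\end{equation}
For $k=0$ the left side is $1-e^{-\lambda}$, so \eqref{eq:env} holds, with equality if $\lambda\le\lambda_*$.

Let $\lambda\le\lambda_*$. For $k=1$, \eqref{eq:env} is equivalent to $(e^\lambda-1-\lambda)/\lambda^2\le1$; this ratio increases with $\lambda$ and equals $1/\lambda_*$ at $\lambda_*$. For $k\ge2$ we have $(1-F_k)/p_k\le(\lambda/3)/(1-\lambda/4)\le\lambda/2\le1-e^{-\lambda}$.

To treat $\lambda>\lambda_*$, fix $k\ge1$, put $n=k+\frac12$, and define on $(0,\infty)$
$$\phi(t)=\sqrt t\,p_k(t),\qquad y(t)=1-2F_k(t),\qquad z(t)=(t-n)/\sqrt t,$$
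$$\Psi=4\kappa_*\phi+y^2-1,\qquad\Theta=y-\kappa_*z,\qquad\Xi=4\kappa_*\phi+\kappa_*^2z^2-1.$$
It suffices to show that $\Psi\ge0$. From $\phi'=-zp_k$ and $y'=2p_k$ we get
$$\Psi'=4p_k\Theta,\qquad\Theta'=z'\Big(\frac{4t\phi}{t+n}-\kappa_*\Big),\qquad\Xi'=-2\kappa_*z\,\Theta'.$$
Since $z'>0$ and $t\phi(t)/(t+n)$ is log-concave, $I=\{\Theta'\ge0\}$ is an interval. With $m=k+1$, \eqref{eq:ram} gives $\frac23p_k(m)\le y(m)\le p_k(m)$. As $p_k$ is strictly decreasing on $[k,\infty)$, it follows that $\Theta(n)=y(m)-2\int_n^mp_k<0$. We check below that there is a point $\mu>n$ with
\begin{equation}\label{eq:test}
\phi(\mu)\ge0.32,\qquad\Theta(\mu)>0,\qquad\Xi(\mu)>0.
\end{equation}
Granting this, $\phi(n)\ge\phi(\mu)>\kappa_*/2$, so $n,\mu\in I$. Suppose that $\Psi$ takes a negative value. Since $\Psi$ tends to $0$ at $0$ and at $\infty$, it has a negative minimum at some $t_0$, where $\Theta(t_0)=0$ and $\Theta'(t_0)\ge0$. As $\Theta$ is nondecreasing on $I$, we get $n<t_0<\mu$. But $\Xi$ is nonincreasing on $[n,\mu]$, so $\Psi(t_0)=\Xi(t_0)\ge\Xi(\mu)>0$, a contradiction.

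We now verify \eqref{eq:test}. For $k=1$ and $k=2$ take $\mu=k+\frac43$. To four decimals, the values of $(\phi,\Theta,\Xi)$ at $\mu$ are $(0.3456,0.0054,0.0035)$ and $(0.3618,0.0032,0.0085)$, respectively.

For $k\ge3$ take $\mu=m+\frac12\ge\frac92$, so that $z(\mu)=\mu^{-1/2}$. Stirling's bound $\phi(m)\ge e^{-1/(12m)}/\sqrt{2\pi}$ and the inequality $\log(\mu/m)\ge2/(4m+1)$ give $\sqrt\mu\,p_k(m)\ge1/\sqrt{2\pi}$ and
$$\phi(\mu)=\phi(m)\Big(\frac\mu m\Big)^ne^{-1/2}\ge\frac1{\sqrt{2\pi}}\exp\Big(-\frac1{12m}-\frac3{8m+2}\Big)\ge\frac{e^{-1/(2\mu)}}{\sqrt{2\pi}}>0.35.$$
On $[m,\mu]$ we have $p_k''=p_k\,((t-k)^2-k)/t^2\le0$. Hence $y(\mu)\ge\frac23p_k(m)+\frac12(p_k(m)+p_k(\mu))$, and
$$\sqrt\mu\,y(\mu)\ge\frac7{6\sqrt{2\pi}}+0.175>0.64>\kappa_*,$$
which says that $\Theta(\mu)>0$. Lastly, with $v=1/\mu$, we have $1+\Xi(\mu)\ge1.018e^{-v/2}+0.407v$. The right side decreases on $[0,2/9]$ and exceeds $1.001$ at $2/9$. This proves \eqref{eq:test}, and hence \eqref{eq:env}.

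For \eqref{eq:second}, the Stein--Chen equation shows that $kg_A(k)$ is bounded and that
$$q(A)-Po(\lambda)(A)=\E_q\Big[g_A(X)\Big(\frac{\lambda q(X-1)}{q(X)}-X\Big)\Big].$$
This is the identity used in \cite{LS12}, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The classical bound on $\|g_A\|_\infty$ is $H(\lambda)$; see \cite{BHJ}. Eichelsbacher \cite[Corollary 4.2]{Ei} recently obtained a bound of the form $1\wedge(2\lambda+c)^{-1/2}$, whose leading constant is $1/\sqrt2$. He also notes that the left side of \eqref{eq:env} is asymptotic to $\sqrt{\pi\lambda/8}$ when $\lambda\to\infty$ and $k-\lambda=O(1)$. As $\sqrt{\pi/8}=0.6266\ldots$, our bound on $\|g_A\|_\infty$ loses less than two percent in that limit.

\section{Applications}

\begin{example}
Let $q$ be the law of a sum of independent Bernoulli variables with parameters $r_i<1$ and mean $\lambda$. By \cite[Proposition 3]{KHJ}, $\K_1\le\sigma:=\lambda^{-1}\sum_ir_i^3/(1-r_i)$. Therefore
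$$\|q-Po(\lambda)\|_{TV}\le\min\big\{\kappa(\lambda)\sqrt\sigma,\ \tfrac12\sqrt\sigma+\tfrac14\sigma\big\}.$$
In the binomial examples of \cite{LS12} the leading constant $\sqrt{2/e}$ thus becomes at most $1/2$. Methods designed for Bernoulli sums can do better still \cite{BHJ}.
\end{example}

\begin{example}
Suppose that $Q=fP$ has Papangelou intensity $r$ with respect to $\nu$, that is, $f^\xi(\omega)=r(\xi,\omega)f(\omega)$. Then
$$\|P-Q\|_{TV}\le\kappa(\lambda)\Big(\int\E_Q[(r(\xi,\cdot)-1)^2]\,\nu(d\xi)\Big)^{1/2}.$$
For finite $\lambda$, Stein's method bounds the left side by $\int\E_Q|r(\xi,\cdot)-1|\,\nu(d\xi)$; see \cite{SS}. Passing from that bound to the quadratic one costs a factor $\sqrt\lambda$, whereas $\kappa(\lambda)$ stays bounded.
\end{example}

\begin{example}
Let $p$ be the compound Poisson law of $\sum_{j\ge1}jN_j$, where the $N_j\sim Po(\lambda_j)$ are independent and $\lambda=\sum_j\lambda_j\in(0,\infty)$. Let $q=fp$ be another density. Applying Theorem~\ref{th:main} to $\omega\mapsto f(\sum_jj\,\omega(\{j\}))$ gives, for any jump distribution,
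$$\|p-q\|_{TV}\le\kappa(\lambda)\Big(\sum_j\lambda_j\E_p\Big[\frac{(f(X+j)-f(X))^2}{f(X)}\Big]\Big)^{1/2}.$$
\end{example}

\section{Final comments}

Theorem~\ref{th:main} settles the comparison between total variation and scaled Fisher information over all Poisson targets of a given total intensity: the worst case consists in emptying a region of mass $\lambda\wedge\lambda_*$. Three narrower questions are not answered here. We have not determined the best constant in \eqref{eq:main} for the one-dimensional target $Po(\lambda)$ at a fixed $\lambda>\lambda_*$. Our extremal laws do not have the mean of the target, so a smaller constant may hold when the means are matched. Finally, although the Stein factor behind \eqref{eq:second} is sharp in the sense of Theorem~\ref{th:stein}, we do not know the best constant in \eqref{eq:second} itself.

\end{document}
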